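\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hP}{\widehat\Pi}
\newcommand{\hr}{\widehat\rho}
\newcommand{\eps}{\varepsilon}

\title[Testing the noise of nonlinear parabolic SPDEs]{Goodness-of-Fit Tests for Arbitrary Trace-Class Noise in Nonlinear Parabolic SPDEs}
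\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60H15, 62G10, 62G20, 47D06}
\keywords{Stochastic partial differential equations, realized covariation, goodness-of-fit test, principal components, variational solutions, analytic semigroups}

\begin{document}

\begin{abstract}
A parabolic SPDE with unknown drift and trace-class noise is observed at time step $1/n$, as functional data or through sufficiently fine local averages. The bias of its realized covariation can dominate the statistical error, and the existing omnibus test for the noise covariance therefore assumes that the covariance is smooth relative to the unknown operator. We remove this assumption. After projection onto the leading empirical principal components of the observations, the estimation error is asymptotically equivalent to the unprojected error of a statistician who observes the noise itself. This holds for stochastic volatility of linear growth and for a class of locally monotone drifts that includes all nonnegative self-adjoint operators, uniformly elliptic advection-diffusions with bounded measurable coefficients, and two-dimensional Navier--Stokes. The components are selected using the data and the covariance under test. For self-adjoint operators with additive noise and functional data, a deterministic eigenvalue threshold suffices, and we find its sharp exponent. The resulting test has controlled size for every $n$, uniformly over models with a given structural constant. For an injective null covariance it has the local power of the corresponding test based on the noise. We also prove that realized covariation is consistent in trace norm for all Wiener-driven variational solutions, and that for linear equations it is consistent for every trace-class noise if and only if the semigroup is analytic.
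\end{abstract}
\maketitle

\section{Introduction and preliminaries}
\subsection{Introduction}
For a finite-dimensional diffusion, high-frequency inference on the noise requires no model for the drift. Under mild integrability conditions, the drift affects neither the limit of the realized covariation nor its fluctuations \cite{JP}. This article asks how much of that principle survives for stochastic partial differential equations (SPDEs), whose solutions need not be semimartingales.

Our starting point is the work of Petersson and Schroers \cite{PS} on the equation
\begin{equation}\label{eq:linear}
\dd X_t+AX_t\dd t=\dd W_t,\qquad t\in[0,1],
\end{equation}
in $H=L^2(\cD)$, with an unknown positive self-adjoint operator $A$ and a Wiener process $W$ of trace-class covariance $Q$. They show that the realized covariation
\[
RV(X):=\sum_{i=1}^n(X_{i/n}-X_{(i-1)/n})^{\otimes2}
\]
is consistent for $Q$. If $A^{\gamma/2}Q$ is Hilbert--Schmidt for some $\gamma\ge1$, and the initial value is regular enough, they also prove
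\begin{equation}\label{eq:PS}
\sqrt n\,(RV(X)-Q)\overset{d}{\longrightarrow}N(0,\Gamma),\qquad \Gamma K=Q(K+K^*)Q,
\end{equation}
and derive an omnibus goodness-of-fit test.

The condition $\gamma\ge1$ ties $Q$ to the operator that is supposed to be unknown. It is also restrictive: for Mat\'ern noise and Dirichlet boundary conditions, only $\gamma<1/2$ is available in \cite{PS}. Without it the bias can exceed $n^{-1/2}$ by a power of $n$ \cite[Proposition 4.12]{PS}, and the simulations in \cite{PS} show the test losing its level.

We show that a simple modification makes the condition unnecessary. Let $\hP_\eps$ be the projection onto the eigenvectors with eigenvalue at least $\eps$ of
\[
\hS=\frac1n\sum_{i=0}^{n-1}X_{i/n}^{\otimes2}.
\]
These are the principal components of the observed \emph{levels}. For every nonnegative self-adjoint $A$, every trace-class $Q$ and every $X_0\in L^4(\Omega,H)$ we prove
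\begin{equation}\label{eq:main}
\sqrt n\,\hP_{\eps_n}(RV(X)-Q)\hP_{\eps_n}=\sqrt n\,(RV(W)-Q)+o_p(1)
\end{equation}
in Hilbert--Schmidt norm, provided $\eps_n\to0$ and $\sqrt n\,\eps_n\to\infty$. There is no projection on the right, so the limit is the full law in \eqref{eq:PS}. The exponent is sharp: for $\eps_n=n^{-a}$ with $1/2<a<1$, no estimator is uniformly $\sqrt n$-consistent on the retained components.

The main result extends \eqref{eq:main} to equations
\begin{equation}\label{eq:spde}
X_t=X_0-\int_0^tF_s\dd s+M_t,\qquad M_t=\int_0^t\sigma_s\dd B_s,\qquad Q:=\int_0^1\sigma_s\sigma_s^*\dd s.
\end{equation}
Here $\sigma$ is a stochastic volatility of linear growth, and $F_t=F(t,X_t)$ is locally monotone and locally Lipschitz on an energy space $V$, in the sense of Assumption \ref{ass:mon}. Neither $F$ nor $V$ has to be known. This covers the three extensions proposed in the introduction of \cite{PS}: anisotropic advection-diffusions, nonlinear drifts and stochastic volatility. We bound the effect of the drift by a power of a quantity $\hr(Q)$ that is computed from the data and $Q$ alone, and that tends to zero in every such model. The bound holds for each $n$, with a constant that depends on the model only through one structural constant. Under a null hypothesis $Q=Q_0$ the quantity is observable, and it determines how many components can be used. We obtain a test whose size is controlled uniformly and which, for injective $Q_0$, has the local power of the test based on the noise increments.

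The mechanism is an energy balance. Dissipation prevents the solution from having much variance in directions where the drift is strong. Consequently, the regularized inverse of $\hS$ dominates the regularized operator that defines the norm of $V$ (Lemma \ref{lem:dom}). The data thus supply both smooth test functions and an upper bound on the roughness of the noise.

Two results on consistency complete the picture. Realized covariation converges in trace norm for every variational solution of \eqref{eq:spde}, with no structural condition on $F$ or $\sigma$. For linear equations, consistency for all trace-class noises is equivalent to analyticity of the semigroup.

Limit theory for operator-valued realized covariation was developed in \cite{BSV22,BSV24}, mainly for increments adjusted by a known semigroup, and \cite[Section 3.4]{BSV24} discusses when the adjustment can be omitted. An estimated adjustment is used under long-span asymptotics in \cite{KB}. Scalar volatilities of parabolic SPDEs are treated, for example, in \cite{BT,Chong}. If test functions of sufficient regularity are known in advance, central limit theorems for the corresponding fixed projections follow from \cite{JP} or \cite[Theorem 3.2]{BSV24}. In contrast, our projections require no such knowledge, exhaust the range of the noise, and come with bounds that are uniform in the operator. Quadratic variations of stochastic convolutions in weaker topologies are studied in \cite{DFR}, and their temporal Besov regularity for analytic semigroups in \cite{OV}.

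Several ingredients have precedents. Squared increments along specially chosen partitions occur in the proof of the It\^o formula of Krylov and Rozovskii \cite{KR}, whereas we need them on a prescribed grid. That principal components inherit regularity from snapshots is familiar from proper orthogonal decomposition \cite{KV}. Covariance tests on empirical principal components are standard for independent functional data \cite{PKM}.

Section \ref{sec:cons} contains the consistency results and Section \ref{sec:samp} the sampling setting. The asymptotic theory is in Section \ref{sec:asym} and the tests are in Section \ref{sec:test}. All proofs are collected in Appendix \ref{sec:proofs}.

\subsection{Preliminaries and notation}
Let $H$ be a real separable Hilbert space with norm $\|\cdot\|$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|_\op$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\cL_2(H)$ is the space of Hilbert--Schmidt operators. A \emph{covariance} is a nonnegative self-adjoint trace-class operator. We write $(u\otimes v)w=\langle v,w\rangle u$.

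The filtration $(\cF_t)$ satisfies the usual conditions, $X_0$ is $\cF_0$-measurable, and $B$ is a cylindrical Wiener process on $H$. We set
\[
\Delta=1/n,\qquad t_i=i\Delta,\qquad I_i=(t_{i-1},t_i],\qquad \Delta_iZ=Z_{t_i}-Z_{t_{i-1}},
\]
and $RV(Z)=\sum_{i=1}^n(\Delta_iZ)^{\otimes2}$. Limits are taken as $n\to\infty$ unless stated otherwise.

\section{Consistency of realized covariation under perfect spatial observations}\label{sec:cons}
The first assumption only says that $X$ is a variational solution.

\begin{assumption}\label{ass:var}
A separable reflexive Banach space $V$ is continuously and densely embedded in $H$. The process $X$ is adapted and continuous in $H$, $F$ is progressively measurable in $V^*$, and $\sigma$ is predictable in $\cL_2(H)$. Equation \eqref{eq:spde} holds in $V^*$, and for some $p\in(1,\infty)$,
\[
\int_0^1\big(\|X_t\|_V^p+\|F_t\|_{V^*}^{p/(p-1)}+\|\sigma_t\|_2^2\big)\dd t<\infty\quad\text{almost surely.}
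\]
\end{assumption}

It covers porous media equations (with $H=H^{-1}$), $p$-Laplace equations, two-dimensional Navier--Stokes equations and gradient noise; see \cite{LR15}. The coefficients may be random and path dependent.

\begin{theorem}\label{thm:lln}
Under Assumption \ref{ass:var},
\begin{equation}\label{eq:lln}
\sum_{i=1}^n\|\Delta_iX-\Delta_iM\|^2\to0\quad\text{and}\quad\|RV(X)-Q\|_1\to0\quad\text{in probability.}
\end{equation}
\end{theorem}

For linear equations, parabolicity is exactly what consistency requires.

\begin{theorem}\label{thm:analytic}
Let $-A$ generate a strongly continuous semigroup $S$ on $H$, and let $X$ be the mild solution of \eqref{eq:linear}. The following are equivalent.
\begin{enumerate}[label=(\Alph*)]
\item $S$ is analytic.
\item For every covariance $Q$ and every $X_0\in L^2(\Omega,H)$, \eqref{eq:lln} holds with $M=W$.
\item For $X_0=0$ and every $Q$ of rank one, the sequence $\|RV(X)\|_\op$ is bounded in probability.
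\end{enumerate}
\end{theorem}

\section{Sampling setting}\label{sec:samp}
From now on we observe $OX_{t_0},\dots,OX_{t_n}$, where $O$ is a deterministic orthogonal projection on $H$ that may depend on $n$.

\begin{assumption}\label{ass:samp}
Assumption \ref{ass:var} holds with $p=2$ and a Hilbert space $V$. For some $\kappa\ge1$, all $n$ and all $v\in V$,
\[
\|v\|\le\|v\|_V,\qquad \|v-Ov\|\le\kappa\sqrt\Delta\,\|v\|_V .
\]
\end{assumption}

Functional data correspond to $O=I$. Local averages over a non-degenerate mesh of width $h=\mathcal O(\sqrt\Delta)$ qualify when $H=L^2(\cD)$ and $V\hookrightarrow H^1(\cD)$, by \cite[Lemma 3.4]{PS}. We do not treat pointwise sampling, since point values need not exist in our setting.

Our statistics are $RV:=RV(OX)$ and
\[
\hS:=\Delta\sum_{i=0}^{n-1}(OX_{t_i})^{\otimes2},\qquad \hP_\eps:=\mathbf 1_{[\eps,\infty)}(\hS),\quad\eps>0 .
\]
Let $(c_j,\phi_j)$ be the eigenpairs of $\hS$ with $c_j>0$. For a covariance $K$ define $\hr(K)>0$ by
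\begin{equation}\label{eq:rho}
\hr(K)^2:=\Delta+\Delta\tr\big((\hS+\Delta)^{-1}K\big)=\Delta+\tr K-\sum_j\frac{c_j}{c_j+\Delta}\langle K\phi_j,\phi_j\rangle .
\end{equation}
It measures the mass of $K$ in directions where the observed field has variance below $\Delta$.

\section{Asymptotic theory}\label{sec:asym}
\subsection{Conditions on the drift}
The next assumption imposes no spatial regularity on the noise or the initial value.

\begin{assumption}\label{ass:mon}
Assumption \ref{ass:samp} holds and $F_t=F(t,X_t)$ for a measurable map $F\colon[0,1]\times V\to V^*$. For all $t$, all $u,v\in V$ and $w=u-v$,
\begin{enumerate}[label=(\Alph*)]
\item $\langle F(t,u)-F(t,v),w\rangle\ge\kappa^{-1}\|w\|_V^2-\kappa(1+\|u\|)^\kappa(1+\|u\|_V^2)\|w\|^2$,
\item $\|F(t,u)-F(t,v)\|_{V^*}\le\kappa(1+\|u\|+\|v\|)^\kappa\big(\|w\|_V+\|u\|_V\|w\|\big)$,
\item $\|F(t,0)\|_{V^*}\le\kappa$, $\ \|\sigma_t\|_2\le\kappa(1+\|X_t\|)\ $ and $\ \E\|X_0\|^2\le\kappa$.
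\end{enumerate}
\end{assumption}

We write $\mathcal M(\kappa)$ for the class of all models that satisfy Assumption \ref{ass:mon} with the constant $\kappa$. The space $V$ varies within this class.

\begin{example}[Self-adjoint operators]\label{ex:sa}
For self-adjoint $A\ge0$, put $\|v\|_V^2=\|v\|^2+\|A^{1/2}v\|^2$. Then $F(t,u)=Au$ satisfies (A) and (B) with $\kappa=1$, whatever the size, order and boundary conditions of $A$.
\end{example}

\begin{example}[Quasilinear advection-diffusions]
Let $\cD\subset\R^d$ be open and let $V$ be a closed subspace of $H^1(\cD)$ containing $H^1_0(\cD)$. Consider the weak form of
\[
F(t,u)=-\nabla\cdot a(t,x,u,\nabla u)+f(t,x,u,\nabla u).
\]
Suppose that $a$ and $f$ are measurable, uniformly Lipschitz in $(u,\nabla u)$ and bounded in $L^2(\cD)$ at $(u,\nabla u)=0$, and that $a$ is uniformly strongly monotone in $\nabla u$. Then (B) is immediate and (A) follows from Young's inequality. This includes all uniformly elliptic linear operators in divergence form with bounded measurable coefficients.
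\end{example}

\begin{example}[Navier--Stokes equations]
On a bounded planar domain with no-slip conditions, let $F(u)=\nu Au+\mathcal B(u,u)$, with viscosity $\nu>0$, Stokes operator $A$ and convection term $\mathcal B$. We have
\[
\mathcal B(u,u)-\mathcal B(v,v)=\mathcal B(u,w)+\mathcal B(w,u)-\mathcal B(w,w).
\]
Together with $\|\mathcal B(y,z)\|_{V^*}\le\|y\|_{L^4}\|z\|_{L^4}$ and $\|y\|_{L^4}^2\le C\|y\|\|y\|_V$, this gives (B). Pairing with $w$ leaves only $\langle\mathcal B(w,u),w\rangle$, which is at most $C\|u\|_V\|w\|\|w\|_V$ in absolute value. This gives (A).
\end{example}

Sharper statements hold in the following special case, which contains Assumption 1 of \cite{PS}. By Example \ref{ex:sa}, it implies Assumption \ref{ass:mon}.

\begin{assumption}\label{ass:sa}
The process $X$ solves \eqref{eq:linear} with a self-adjoint $A\ge0$, a covariance $Q$ and $X_0\in L^4(\Omega,H)$. Moreover, $O=I$.
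\end{assumption}

\subsection{Convergence rates}
Our main theorem compares $RV$ with the unobservable $RV(M)$, using the observations as test functions. Put
\[
d_n:=\sqrt n\,\big\|\hS^{1/2}(RV-RV(M))\hS^{1/2}\big\|_2 .
\]
Since $\hP_\eps\le\hS/\eps$, we have, simultaneously for all $\eps>0$,
\begin{equation}\label{eq:proj}
\sqrt n\,\big\|\hP_\eps(RV-RV(M))\hP_\eps\big\|_2\le d_n/\eps .
\end{equation}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\Alph*)]
\item Under Assumption \ref{ass:samp}, $d_n\to0$ and $\hr(Q)\to0$ in probability.
\item For $\kappa\ge1$ and $\theta,\delta\in(0,1)$ there is $L=L(\kappa,\theta,\delta)$ such that, for every $n$ and every model in $\mathcal M(\kappa)$,
\[
\Prob\big(d_n>L\,\hr(Q)^\theta\big)\le\delta .
\]
\end{enumerate}
\end{theorem}

Part (A) gives no speed, so it only permits a fixed threshold $\eps$ in \eqref{eq:proj}. Part (B) gives a speed that can be evaluated without knowing the drift. In the self-adjoint case there is a deterministic bound with an absolute constant.

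\begin{theorem}\label{thm:sa}
Under Assumption \ref{ass:sa}, with $m=\tr Q+(\E\|X_0\|^4)^{1/2}$, for every $n$,
\[
\E\Big[\sup_{\eps>0}\ \eps\,\big\|\hP_\eps(RV-RV(W))\hP_\eps\big\|_2\Big]\le\frac{168\,m^2}{n}.
\]
\end{theorem}

On the components above $\eps$, therefore, $RV$ estimates $Q$ at the rate $n^{-1/2}+(n\eps)^{-1}$, uniformly in $A$. For polynomial thresholds, no estimator improves the second term by more than a logarithm.

\begin{proposition}\label{prop:lower}
Let $\dim H\ge2$ and $\eps=n^{-a}$ with $a\in(0,1)$. Then
\[
\liminf_{n\to\infty}\ \inf_{\widehat Q}\ \sup_{A,Q}\ \Prob\Big(\big\|\hP_\eps(\widehat Q-Q)\hP_\eps\big\|_2\ge\frac1{10\,n\eps\log n}\Big)\ge\frac12 .
\]
The infimum is over all estimators, and the supremum is over the models of Assumption \ref{ass:sa} with $X_0=0$ and $\tr Q\le4$.
\end{proposition}

\subsection{Asymptotic normality}
We use \cite[Theorem 3.5]{BSV24} for the identity semigroup. It states that, if $\int_0^1\|\sigma_s\|_2^4\dd s<\infty$ almost surely, then
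\begin{equation}\label{eq:BSV}
Z_n:=\sqrt n\,(RV(M)-Q)\longrightarrow Z\quad\text{stably in law in }\cL_2(H),
\end{equation}
where $Z$ is conditionally centered Gaussian with covariance
\[
\Gamma K=\int_0^1\sigma_s\sigma_s^*(K+K^*)\sigma_s\sigma_s^*\dd s.
\]
For additive noise, $\sigma\equiv Q^{1/2}$, this is the limit in \eqref{eq:PS}.

\begin{theorem}\label{thm:clt}
Let $\eps_n>0$ be possibly random, with $\eps_n\to0$ in probability. Suppose that one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item Assumption \ref{ass:mon} is satisfied and $\hr(Q)^\theta/\eps_n\to0$ in probability for some $\theta\in(0,1)$. The choice $\eps_n=\hr(Q)^{1/3}$ is always admissible.
\item Assumption \ref{ass:sa} is satisfied and $\sqrt n\,\eps_n\to\infty$ in probability.
\end{enumerate}
Then
\[
\big\|\sqrt n\,\hP_{\eps_n}(RV-Q)\hP_{\eps_n}-Z_n\big\|_2\to0\quad\text{in probability.}
\]
In particular, $\sqrt n\,\hP_{\eps_n}(RV-Q)\hP_{\eps_n}\to Z$ stably in law.
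\end{theorem}

\begin{remark}
The threshold in (A) involves $Q$, which is known under a null hypothesis. A weak condition unrelated to the drift removes this dependence. Suppose that $Q$ is deterministic and injective, and that $\sum_{k>N}\langle Qe_k,e_k\rangle=\mathcal O(N^{-a})$ for a known orthonormal basis $(e_k)$ and an unknown $a>0$. Put $Q_*=\sum_kk^{-2}e_k^{\otimes2}$. Splitting after $N$ basis vectors gives $\hr(Q)^2\le C(N^2\hr(Q_*)^2+N^{-a})$ for every $N$, and $\hr(Q_*)\to0$ by Lemma \ref{lem:exh}. Hence $\eps_n=1/\log(2+1/\hr(Q_*))$ is admissible.
\end{remark}

\section{Goodness-of-fit tests for the noise covariance}\label{sec:test}
\subsection{Test for a fixed covariance}
Fix a covariance $Q_0\ne0$ and $\alpha\in(0,1)$, and consider the hypothesis $H_0\colon\sigma\equiv Q_0^{1/2}$. If the noise were observed, one could use
\[
T_n^*=\sqrt n\,\|RV(M)-Q_0\|_2,\qquad \varphi_n^*=\mathbf 1\{T_n^*>q_n\},
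\]
where $q_n$ is the $(1-\alpha)$-quantile of $T_n^*$ under $H_0$. This quantile depends only on $n$, $\alpha$ and the eigenvalues of $Q_0$. Its square converges to the critical value used in \cite[Theorem 5.2]{PS}. For $L\ge0$, our test is
\[
\widehat\eps=\hr(Q_0)^{1/3},\qquad T_n=\sqrt n\,\big\|\hP_{\widehat\eps}(RV-Q_0)\hP_{\widehat\eps}\big\|_2,\qquad \varphi_n=\mathbf 1\{T_n>q_n+L\widehat\eps\,\}.
\]

\begin{theorem}\label{thm:test}
\leavevmode
\begin{enumerate}[label=(\Alph*)]
\item (Uniform size) For $\kappa\ge1$ and $\delta\in(0,1)$ there is $L=L(\kappa,\delta)$ such that $\Prob(\varphi_n=1)\le\alpha+\delta$ for every $n$, every $Q_0$ and every model in $\mathcal M(\kappa)$ that satisfies $H_0$.
\end{enumerate}
Now fix any $L\ge0$ and any model satisfying Assumption \ref{ass:mon}.
\begin{enumerate}[label=(\Alph*),start=2]
\item (Exact asymptotic level) Under $H_0$, $\Prob(\varphi_n\ne\varphi_n^*)\to0$ and $\Prob(\varphi_n=1)\to\alpha$.
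\item (Local power) Let $H_0$ hold with $Q_0$ injective. Keep $F$ and $X_0$, but generate the $n$th sample with $\sigma\equiv Q_n^{1/2}$, where $Q_n=Q_0+K/\sqrt n\ge0$ and $K$ is self-adjoint and of trace class. Then again $\Prob(\varphi_n\ne\varphi_n^*)\to0$.
\item (Consistency) If $Q$ is almost surely injective and different from $Q_0$, then $\Prob(\varphi_n=1)\to1$.
\end{enumerate}
\end{theorem}

We do not compute the constant in (A). Parts (B)--(D) hold with $L=0$. Under Assumption \ref{ass:sa} one may also take $L=0$ and the deterministic threshold $n^{-1/3}$. By Theorem \ref{thm:sa}, that test has asymptotic size at most $\alpha$ uniformly over all self-adjoint $A\ge0$ and all $X_0$ in a ball of $L^4(\Omega,H)$.

\begin{remark}
Monotonicity alone does not permit a uniform test. In $H=\R^2$, let $A$ be $2\pi n$ times the rotation by a right angle. Then $S(\Delta)=I$, and the observations under $(A,Q_0)$ have the same law as under $(0,\frac12(\tr Q_0)I)$. A test of level $\alpha$ for all monotone drifts thus has power at most $\alpha$ against this alternative. Assumption \ref{ass:mon}(B) excludes such aliasing.
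\end{remark}

\subsection{Test for families of covariances}
Let $\mathcal Q$ be a family of nonzero covariances that is compact in trace norm. Reject $\mathcal Q$ if the test above rejects every $Q_0\in\mathcal Q$. No identifiability of a parametrization is needed.

\begin{corollary}\label{cor:family}
With $L=L(\kappa,\delta)$ from Theorem \ref{thm:test}(A), this test rejects with probability at most $\alpha+\delta$ for every $n$ and every model in $\mathcal M(\kappa)$ with $\sigma\equiv Q_0^{1/2}$ for some $Q_0\in\mathcal Q$. Under Assumption \ref{ass:mon} and for any $L\ge0$, it rejects with probability tending to one if $Q$ is almost surely injective and not in $\mathcal Q$.
\end{corollary}

\appendix
\section{Proofs}\label{sec:proofs}
We use the It\^o formula of \cite{KR}; see also \cite[Theorem 4.2.5]{LR15}. For any process satisfying Assumption \ref{ass:var}, it reads
\begin{equation}\label{eq:ito}
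\dd\|X_t\|^2=\big(\|\sigma_t\|_2^2-2\langle F_t,X_t\rangle\big)\dd t+2\langle X_t,\dd M_t\rangle .
\end{equation}
Throughout, $\eta_i:=\Delta_iX-\Delta_iM$. Under Assumption \ref{ass:var}, $\eta_i=-\int_{I_i}F_t\dd t$.

For $R\ge1$, let $\tau$ be the first $t\in[0,1]$ at which
\[
\|X_t\|+\|M_t\|+\int_0^t\big(\|X_s\|_V^p+\|F_s\|_{V^*}^{p/(p-1)}+\|\sigma_s\|_2^2\big)\dd s\ge R,
\]
with $\tau=\infty$ if there is none. Put $\Omega_R=\{\tau=\infty\}$. Then $\Prob(\Omega_R)\to1$ as $R\to\infty$.

\subsection{Proofs of Section \ref{sec:cons}}
The values $X_{t_i}$ need not belong to $V$. We therefore compare them with values at nearby times and average. For a continuous process $U$ define
\[
\cV(U):=\frac1\Delta\int_0^{2\Delta}\sum_{i\le n:\ t_i\ge u}\|U_{t_i}-U_{t_i-u}\|^2\dd u .
\]
Inserting $U_{t_{i-1}-u}$ into $\Delta_iU$ and averaging over $u\in(0,\Delta)$ gives
\begin{equation}\label{eq:V}
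\sum_{i=2}^n\|\Delta_iU\|^2\le2\cV(U).
\end{equation}

\begin{lemma}\label{lem:V}
Let Assumption \ref{ass:var} hold. Let $P$ be a finite-rank orthogonal projection on $H$ with range in $V$, and put $U=X-PM$. Then
\[
\limsup_{n\to\infty}\E[\cV(U);\Omega_R]\le4\,\E\int_0^{\tau\wedge1}\|(I-P)\sigma_t\|_2^2\dd t .
\]
Moreover, for all $n$, $\E[\cV(X)+\sum_i\|\eta_i\|^2;\Omega_R]$ is bounded by a constant that depends only on $R$.
\end{lemma}

\begin{proof}
The process $U$ satisfies Assumption \ref{ass:var} with drift $F$ and volatility $\tilde\sigma=(I-P)\sigma$. For almost every $u$, all the $U_{t_i-u}$ lie in $V$ almost surely. For such $u$, \eqref{eq:ito} gives
\begin{align*}
\|U_{t_i}-U_{t_i-u}\|^2={}&-2\int_{t_i-u}^{t_i}\langle F_t,U_t-U_{t_i-u}\rangle\dd t\\
&+2\int_{t_i-u}^{t_i}\langle U_t-U_{t_i-u},\tilde\sigma_t\dd B_t\rangle+\int_{t_i-u}^{t_i}\|\tilde\sigma_t\|_2^2\dd t .
\end{align*}
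Each $t$ lies in at most two of the intervals $(t_i-u,t_i]$. Let
\[
w_V=\sup_{0<s\le2\Delta\wedge1}\|U-U_{\cdot-s}\|_{L^p(s,1;V)},\qquad w_H=\sup_{|t-s|\le2\Delta}\|U_{t\wedge\tau}-U_{s\wedge\tau}\| .
\]
On $\Omega_R$, H\"older's inequality bounds the contribution of the drift to $\cV(U)$ by
\[
\frac4\Delta\iint_{0<t-s<2\Delta}\|F_t\|_{V^*}\|U_t-U_s\|_V\dd s\dd t\le8Rw_V .
\]
For fixed $u$, the sum over $i$ of the stochastic terms, stopped at $\tau$, has $L^2(\Omega)$-norm at most $4(R\,\E w_H^2)^{1/2}$. Taking expectations on $\Omega_R$ and integrating in $u$ yields
\[
\E[\cV(U);\Omega_R]\le8R\,\E[w_V;\Omega_R]+8(R\,\E w_H^2)^{1/2}+4\,\E\int_0^{\tau\wedge1}\|\tilde\sigma_t\|_2^2\dd t .
\]
We have $w_H\le4R$, and $w_V\le2R(1+\|P\|_{\cL(H,V)})$ on $\Omega_R$. Both tend to zero almost surely, by path continuity and by continuity of translations in $L^p$. Dominated convergence proves the first claim. The second follows from the same bound with $P=0$, from \eqref{eq:V} and from It\^o's isometry.
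\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
We have $\eta_i=\Delta_iU-(I-P)\Delta_iM$ and $\Delta_1U\to0$. By \eqref{eq:V} and Lemma \ref{lem:V},
\[
\limsup_{n\to\infty}\E\Big[\sum_i\|\eta_i\|^2;\Omega_R\Big]\le18\,\E\int_0^{\tau\wedge1}\|(I-P)\sigma_t\|_2^2\dd t .
\]
As $V$ is dense, we may let $P\uparrow I$, and the right side tends to zero. Letting $R\to\infty$ proves the first statement.

For the second, apply the inequality
\[
\Big\|\sum_i(a_i^{\otimes2}-b_i^{\otimes2})\Big\|_1\le\Big(\sum_i\|a_i-b_i\|^2\Big)^{1/2}\Big(\sum_i(\|a_i\|+\|b_i\|)^2\Big)^{1/2}
\]
to the increments of $X$ and $M$, and then to those of $M$ and $PM$. The first application gives $\|RV(X)-RV(M)\|_1\to0$. The second shows that $\|RV(M)-RV(PM)\|_1\to0$ in probability as $P\uparrow I$, uniformly in $n$. Finally, $RV(PM)\to PQP$ by the finite-dimensional theory, and $\|PQP-Q\|_1\to0$ as $P\uparrow I$.
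\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
(A)$\Rightarrow$(B). Put
\begin{align*}
a_n(x)&=\sum_{i=0}^{n-1}\|(S(\Delta)-I)S(t_i)x\|^2,\\
b_n(x)&=n\int_0^1\|(S(\Delta)-I)S(s)x\|^2\dd s+n\int_0^\Delta\|(S(s)-I)x\|^2\dd s .
\end{align*}
For an orthonormal basis $(e_k)$, It\^o's isometry gives
\[
\E\sum_i\|\eta_i\|^2\le\E a_n(X_0)+\sum_kb_n(Q^{1/2}e_k).
\]
Analyticity implies $\|(S(\Delta)-I)S(s)\|_\op\le C\min(1,\Delta/s)$ for $s\le1$, so that $a_n(x)+b_n(x)\le C\|x\|^2$. Both forms are $\mathcal O(\Delta)$ on the dense domain of $A$, and hence tend to zero for every $x$. Dominated convergence gives the first part of \eqref{eq:lln}. The second follows as in the previous proof.

(B)$\Rightarrow$(C) is clear.

(C)$\Rightarrow$(A). Take $Q=x\otimes x$ and $y\in H$. The variable $G_n=\langle RV(X)y,y\rangle$ is a sum of squares of centered Gaussian variables, so $\E G_n^2\le3(\E G_n)^2$. The Paley--Zygmund inequality gives $\Prob(G_n\ge\E G_n/2)\ge1/12$, and (C) implies $\sup_n\E G_n<\infty$. For $n\ge2$, at least $n/3$ indices satisfy $t_{i-1}\ge1/2$. Keeping only the noise before $t_{i-1}$ in these increments, we get
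\[
\E G_n\ge\frac n3\int_0^{1/2}\langle(S(\Delta)-I)S(s)x,y\rangle^2\dd s .
\]
The uniform boundedness principle for bilinear maps into $L^2(0,1/2)$ yields $C_0$ with
\begin{equation}\label{eq:ubp}
n\int_0^{1/2}|\langle(S(s+\Delta)-S(s))x,y\rangle|^2\dd s\le C_0\|x\|^2\|y\|^2,\qquad n\ge2 .
\end{equation}
After enlarging $C_0$, this holds on the complexification of $H$.

Let $x$ be a unit vector in the domain of $A$ and let $\xi\in\R$ with $|\xi|\ge2$. Put $r=\max(1,\|(\mathrm i\xi+A)x\|)$ and $C_1=\sup_{s\le1}\|S(s)\|_\op$. Differentiating $e^{-\mathrm i\xi s}S(s)x$ shows that
\[
\|S(s)x-e^{\mathrm i\xi s}x\|\le C_1rs,\qquad s\le1 .
\]
Choose $n=\lceil|\xi|\rceil$, so that $|e^{\mathrm i\xi\Delta}-1|\ge2\sin(1/3)>1/2$, and put $s_0=1/(12C_1r)$. If $\Delta\le s_0$, then $|\langle(S(s+\Delta)-S(s))x,x\rangle|\ge1/4$ for $s\le s_0$, and \eqref{eq:ubp} gives $ns_0\le16C_0$. Otherwise $ns_0<1$. In both cases
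\[
|\xi|\le C\big(1+\|(\mathrm i\xi+A)x\|\big),
\]
and this is trivial for $|\xi|<2$.

Now let $z=\mu+\mathrm i\xi$ with $\mu\ge\mu_0$, where $\mu_0\ge1$ is large. By the Hille--Yosida bound, $z+A$ is invertible and $\mu\le C\|(z+A)x\|$. Combining the two estimates gives $|z|\le C\|(z+A)x\|$. Thus $\|(z+A)^{-1}\|_\op\le C/|z|$ on a right half-plane, which implies analyticity \cite[Proposition 2.1.11]{Lun}.
\end{proof}

\subsection{Proofs of Section \ref{sec:asym}}
Let Assumption \ref{ass:samp} hold, and let $\Lambda\ge I$ be the self-adjoint operator with form domain $V$ and $\|\Lambda^{1/2}v\|=\|v\|_V$. Put
\[
J=(\Lambda^{-1}+\Delta)^{1/2},\qquad\Theta=(I+\Delta\Lambda)^{-1}.
\]
The spectral theorem gives, for $x\in H$,
\begin{align}
\|Jx\|^2&=\|x\|_{V^*}^2+\Delta\|x\|^2\le2\|x\|^2,\label{eq:J}\\
\|J^{-1}x\|^2&=\|\Theta x\|_V^2+n\|(I-\Theta)x\|^2\le\min\big(\|x\|_V^2,\,n\|x\|^2\big).\label{eq:Jinv}
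\end{align}

Taking $u=0$ in Assumption \ref{ass:mon} gives, with constants depending only on $\kappa$,
\begin{equation}\label{eq:coerc}
\begin{aligned}
\langle F(t,v),v\rangle&\ge c\|v\|_V^2-C(1+\|v\|^2),\\
\|F(t,v)\|_{V^*}&\le C(1+\|v\|)^\kappa(1+\|v\|_V).
\end{aligned}
\end{equation}
The usual energy estimate, from \eqref{eq:ito} and the inequalities of Burkholder--Davis--Gundy and Gronwall, then reads
\[
\E\Big[\sup_t\|X_t\|^2+\sup_t\|M_t\|^2+\int_0^1\|X_t\|_V^2\dd t\Big]\le C(\kappa).
\]
With \eqref{eq:coerc}, it shows that $\Prob(\Omega_R)\to1$ as $R\to\infty$, uniformly over $\mathcal M(\kappa)$.

We call a bound $\xi=\Op(\zeta)$ \emph{uniform} if $\xi/\zeta$ is bounded in probability uniformly over $n$ and $\mathcal M(\kappa)$. For this it suffices that, for each $R$, $\E[\xi/\zeta;\Omega_R]$ is bounded over $n$ and $\mathcal M(\kappa)$.

The first lemma compares the unknown operator $J$ with the observable $\hS$.

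\begin{lemma}\label{lem:dom}
Under Assumption \ref{ass:samp}, $\cE:=\|J^{-1}\hS^{1/2}\|_2^2=\Op(1)$, and this bound is uniform under Assumption \ref{ass:mon}. For all $K\in\cL_2(H)$,
\begin{equation}\label{eq:dom}
\|\hS^{1/2}K\hS^{1/2}\|_2\le\cE\,\|JKJ\|_2,\qquad J^{-2}\le(1+\cE)(\hS+\Delta)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Writing $x=\Theta x+(I-\Theta)x$, we obtain from Assumption \ref{ass:samp} and \eqref{eq:Jinv} that $\|(I-O)x\|\le(\kappa+1)\sqrt\Delta\,\|J^{-1}x\|$. Hence $\|J^{-1}Ox\|\le(\kappa+2)\|J^{-1}x\|$. For $i\ge1$ and $u\in(0,\Delta)$, \eqref{eq:Jinv} also gives
\[
\Delta\|J^{-1}X_{t_i}\|^2\le2\Delta\|X_{t_i-u}\|_V^2+2\|X_{t_i}-X_{t_i-u}\|^2 .
\]
Averaging over $u$ and summing over $i$,
\[
\cE=\Delta\sum_{i=0}^{n-1}\|J^{-1}OX_{t_i}\|^2\le(\kappa+2)^2\Big(\|X_0\|^2+2\int_0^1\|X_t\|_V^2\dd t+2\cV(X)\Big).
\]
Lemma \ref{lem:V} now bounds $\cE$. The first inequality in \eqref{eq:dom} follows from $\|J^{-1}\hS^{1/2}\|_\op^2\le\cE$. The same bound gives $\hS\le\cE J^2$. Since $\Delta\le J^2$, we have $\hS+\Delta\le(1+\cE)J^2$, and inversion reverses the order.
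\end{proof}

The second lemma shows that the principal components eventually capture all of the noise. Let $\Sigma=\int_0^1X_t^{\otimes2}\dd t$.

\begin{lemma}\label{lem:exh}
Under Assumption \ref{ass:samp}, almost surely $\|\hS-\Sigma\|_\op\to0$ and $\ker\Sigma\subset\ker Q$. Let $K$ be a possibly random covariance with $\ker\Sigma\subset\ker K$, and let $0<\eps_n\to0$ in probability. Then
\begin{equation}\label{eq:exh}
\hr(K)\to0\quad\text{and}\quad\|(I-\hP_{\eps_n})K^{1/2}\|_2\to0\quad\text{in probability.}
\end{equation}
This remains true if $\hS$ is replaced by any nonnegative operators that converge to $\Sigma$ in operator norm in probability.
\end{lemma}

\begin{proof}
The projections $O$ converge strongly to $I$, hence uniformly on the compact path of $X$. This gives $\hS\to\Sigma$. If $\Sigma\phi=0$, then $\langle X_t,\phi\rangle=0$ for all $t$, so $RV(X)\phi=0$ for all $n$. By Theorem \ref{thm:lln}, a subsequence of $RV(X)$ converges to $Q$ in norm almost surely. Thus $Q\phi=0$ for all such $\phi$ simultaneously.

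The function $f_n(a)=\tr(a(\hS+a)^{-1}K)$ is nondecreasing in $a>0$. For fixed $a$ it converges to $\tr(a(\Sigma+a)^{-1}K)$, which tends to zero as $a\downarrow0$ because $K$ vanishes on $\ker\Sigma$. Hence $f_n(\Delta)$ and $f_n(\eps_n)$ tend to zero in probability. Since $I-\hP_a\le2a(\hS+a)^{-1}$, this proves \eqref{eq:exh}. Only the convergence $\hS\to\Sigma$ in probability was used in this step.
\end{proof}

If $\Sigma$ is injective, we may take an injective $K$ in \eqref{eq:exh}. Passing to almost surely convergent subsequences then shows that
\begin{equation}\label{eq:compact}
\sup_{G\in\mathcal K}\|\hP_{\eps_n}G\hP_{\eps_n}-G\|_2\to0\quad\text{in probability}
\end{equation}
for every compact, possibly random, set $\mathcal K\subset\cL_2(H)$.

The third lemma shows that the drift increment $\eta_i$ can be predicted, up to an error governed by the high-frequency part of the noise. Put
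\[
\omega_t^2=\Delta\int_0^t\|J^{-1}\sigma_s\|_2^2\dd s,\qquad\omega^2=\omega_1^2=\Delta\tr(J^{-2}Q)\le\tr Q .
\]

\begin{lemma}\label{lem:pred}
Under Assumption \ref{ass:mon} there are $\cF_{t_{i-1}}$-measurable $H$-valued variables $\pi_i$ such that, for each $\theta\in(0,1)$, uniformly,
\begin{equation}\label{eq:r}
r^2:=n\sum_{i=1}^n\|J(\eta_i-\pi_i)\|^2=\Op\big((\Delta+\omega^2)^\theta\big).
\end{equation}
\end{lemma}

\begin{proof}
On each interval $I_i$, let $Y$ solve the noiseless equation $Y'=-F(t,Y)$ started from $X_{t_{i-1}}$. The map $F$ is continuous and locally monotone and satisfies \eqref{eq:coerc}. By \cite[Theorem 1.1]{LR10} with zero noise, there is therefore a unique solution, continuous in $H$ and square integrable in $V$, for every initial value in $H$. By Assumption \ref{ass:mon}(A) and Gronwall's inequality it depends continuously on that value. Hence
\[
\pi_i:=Y_{t_i}-X_{t_{i-1}}
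\]
is $\cF_{t_{i-1}}$-measurable. By \eqref{eq:coerc}, $\|Y_t\|\le C(1+\|X_{t_{i-1}}\|)$ on $I_i$.

Fix $R$ and an integer $k$ with $1-1/k>\theta$. The constants below depend only on $\kappa$, $R$ and $k$. Put
\[
D=X-Y,\qquad\Phi_t=F(t,X_t)-F(t,Y_t),\qquad g_t=1+\|X_t\|_V^2.
\]
Before $\tau$, both $X$ and $Y$ are bounded in $H$. Assumption \ref{ass:mon}(B) thus gives $\|\Phi\|_{V^*}^2\le C\|D\|_V^2+Cg\|D\|^2$, and with (A) we obtain
\begin{equation}\label{eq:coco}
\langle\Phi_t,D_t\rangle\ge c\|\Phi_t\|_{V^*}^2-Cg_t\|D_t\|^2\quad\text{for almost every }t<\tau\wedge1 .
\end{equation}
Note that $\int_0^{\tau\wedge1}g_t\dd t\le1+R$.

\emph{Step 1: a bound on $D$.} Let $s_i=\sup\{\|D_t\|:t\in I_i,\ t\le\tau\}$, with $\sup\emptyset=0$. The process $D$ starts from zero on each interval. By \eqref{eq:ito}, \eqref{eq:coco} and the pathwise Gronwall inequality,
\[
s_i^2\le C\Delta+C\sup_{t\in I_i}\Big|\int_{t_{i-1}}^t\mathbf 1_{\{s\le\tau\}}\langle D_s,\dd M_s\rangle\Big| .
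\]
The Burkholder--Davis--Gundy inequality gives $\E s_i^{2k}\le C\Delta^k+C\Delta^{k/2}\E s_i^k$. Since $s_i$ is bounded, $\E s_i^{2k}\le C\Delta^k$ follows. Therefore
\begin{equation}\label{eq:max}
\E\max_is_i^2\le C\Delta^{1-1/k}.
\end{equation}

\emph{Step 2: removing the smooth part of the noise.} On $I_i$ put
\[
m_t=\Theta(M_t-M_{t_{i-1}}),\qquad U_t=D_t-m_t.
\]
The process $m$ is continuous in $V$, and $\dd U=-\Phi\dd t+(I-\Theta)\dd M$. By \eqref{eq:coco} and Young's inequality, before $\tau$,
\begin{equation}\label{eq:U}
-2\langle\Phi,U\rangle\le-c\|\Phi\|_{V^*}^2+C\|m\|_V^2+Cg\|D\|^2 .
\end{equation}
Let $\tau'\le\tau$ be a stopping time. By It\^o's isometry and \eqref{eq:Jinv},
\[
\E\int_0^{\tau'\wedge1}\big(\|m_t\|_V^2+\|(I-\Theta)\sigma_t\|_2^2\big)\dd t\le\E\,\omega_{\tau'\wedge1}^2 .
\]
Apply \eqref{eq:ito} to $U$ on each interval, stop at $\tau'$, take expectations and sum over $i$. With \eqref{eq:U} and \eqref{eq:max}, this gives
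\[
\E\Big[\sum_i\|U_{t_i}\|^2+\int_0^1\|\Phi_t\|_{V^*}^2\dd t;\ \tau'=\infty\Big]\le C\,\E\,\omega_{\tau'\wedge1}^2+C\Delta^{1-1/k}.
\]
The prediction error has the two representations
\[
\eta_i-\pi_i=-\int_{I_i}\Phi_t\dd t=U_{t_i}-(I-\Theta)\Delta_iM .
\]
Use the first for the $V^*$-norm in \eqref{eq:J} and the second for the $H$-norm. Then
\[
r^2\le\int_0^1\|\Phi_t\|_{V^*}^2\dd t+2\sum_i\|U_{t_i}\|^2+2\sum_i\|(I-\Theta)\Delta_iM\|^2 ,
\]
and another application of It\^o's isometry yields
\begin{equation}\label{eq:r2}
\E[r^2;\tau'=\infty]\le C\,\E\,\omega_{\tau'\wedge1}^2+C\Delta^{1-1/k}.
\end{equation}

\emph{Step 3: the random normalization.} For $b\in[\Delta,2(1+R)]$, apply \eqref{eq:r2} with $\tau'=\tau\wedge\inf\{t\le1:\omega_t^2>b\}$. This gives
\[
\E[r^2;\Omega_R\cap\{\Delta+\omega^2\le b\}]\le Cb^{1-1/k}.
\]
On $\Omega_R$ we have $\Delta\le\Delta+\omega^2\le1+R$. Decomposing this range dyadically,
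\[
\E\big[r^2(\Delta+\omega^2)^{-\theta};\Omega_R\big]\le C\sum_{j\in\mathbb Z:\ 2^j\le2(1+R)}2^{j(1-1/k-\theta)}\le C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\pi_i$ be any $\cF_{t_{i-1}}$-measurable $H$-valued variables, and define $r$ as in \eqref{eq:r}. By \eqref{eq:J} and Lemma \ref{lem:V},
\[
b^2:=\sum_i\|J\eta_i\|^2\le\Delta\int_0^1\|F_t\|_{V^*}^2\dd t+\Delta\sum_i\|\eta_i\|^2=\Op(\Delta).
\]
Also $v^2:=\sum_i\|\Delta_iM\|^2=\Op(1)$. Both bounds are uniform under Assumption \ref{ass:mon}.

Since $\hS^{1/2}O=\hS^{1/2}$, we may replace $RV$ by $RV(X)$ in $d_n$. Expand $(\Delta_iM+\eta_i)^{\otimes2}$ and write $\eta_i=(\eta_i-\pi_i)+\pi_i$ in the cross terms. With \eqref{eq:dom} this gives
\begin{equation}\label{eq:split}
d_n\le\cE\big(\sqrt n\,b^2+2\sqrt2\,rv+2\sqrt n\,\|N\|_2\big),\qquad N=\sum_iJ\pi_i\otimes J\Delta_iM .
\end{equation}
The variable $N$ is the terminal value of a continuous $\cL_2(H)$-valued local martingale. Its scalar bracket satisfies
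\begin{equation}\label{eq:bracket}
\langle N\rangle\le2\sum_i\|J\pi_i\|^2\int_{I_i}\|\sigma_t\|_2^2\dd t\le4(b^2+\Delta r^2)\max_i\int_{I_i}\|\sigma_t\|_2^2\dd t .
\end{equation}
We pass from $\langle N\rangle$ to $N$ by Lenglart's inequality,
\[
\Prob(\|N\|_2>x)\le y/x^2+\Prob(\langle N\rangle>y),\qquad x,y>0.
\]

(A) Take $\pi_1=0$ and $\pi_i=\eta_{i-1}$ for $i\ge2$. With $F_t=0$ for $t<0$,
\[
r^2\le\int_0^1\|F_t-F_{t-\Delta}\|_{V^*}^2\dd t+4\sum_i\|\eta_i\|^2\to0
\]
in probability, by Theorem \ref{thm:lln}. The maximum in \eqref{eq:bracket} tends to zero, so $\|N\|_2=o_p(\sqrt\Delta)$. Now \eqref{eq:split} and Lemma \ref{lem:dom} give $d_n\to0$. Lemma \ref{lem:exh} gives $\hr(Q)\to0$.

(B) Take the $\pi_i$ of Lemma \ref{lem:pred}. All the following bounds are uniform. We have $r=\Op(1)$, and the maximum in \eqref{eq:bracket} is $\Op(\Delta)$ by Assumption \ref{ass:mon}(C). Hence $\|N\|_2=\Op(\Delta)$. From \eqref{eq:split} and \eqref{eq:r},
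\[
d_n=\Op\big(\sqrt\Delta+(\Delta+\omega^2)^{\theta/2}\big)=\Op\big((\Delta+\omega^2)^{\theta/2}\big).
\]
The second inequality in \eqref{eq:dom} gives $\Delta+\omega^2\le(1+\cE)\,\hr(Q)^2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sa}]
Write $X_i=X_{t_i}$, $S=e^{-\Delta A}$ and $E=I-S$. Then $X_i=SX_{i-1}+\xi_i$ with $\xi_i=\int_{I_i}e^{-(t_i-s)A}\dd W_s$. Summing the tensor squares of this recursion gives
\[
G:=n(\hS-S\hS S)=X_0^{\otimes2}-X_n^{\otimes2}+\sum_i\big(\xi_i^{\otimes2}+\xi_i\otimes SX_{i-1}+SX_{i-1}\otimes\xi_i\big).
\]
Left and right multiplication by $S$ are commuting self-adjoint operators on $\cL_2(H)$ with spectra in $[0,1]$. Since $0\le1-s\le1-ss'$ for $s,s'\in[0,1]$, it follows that
\[
\|E\hS\|_2\le\Delta\|G\|_2,\qquad\text{and hence}\qquad\|E\hP_\eps\|_\op\le\min(1,\Delta\|G\|_2/\eps).
\]
Next, $\eta_i=-E(X_{i-1}+\zeta_i)$, where
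\[
\zeta_i=\int_{I_i}f_{t_i-s}(A)\dd W_s,\qquad f_u(\lambda)=\frac{1-e^{-u\lambda}}{1-e^{-\Delta\lambda}}\in[0,1],\quad f_u(0)=\frac u\Delta .
\]
In particular, $\sum_i\eta_i^{\otimes2}\le2nE\hS E+2\sum_i(E\zeta_i)^{\otimes2}$. The Hilbert--Schmidt norm is monotone on nonnegative operators. Expanding $RV$, we obtain for every $\eps>0$
\[
\eps\|\hP_\eps(RV-RV(W))\hP_\eps\|_2\le2\Delta\|G\|_2\Big(\|G'\|_2+\|G\|_2+\sum_i\|\zeta_i\|^2\Big),
\]
where $G'=\sum_i(X_{i-1}+\zeta_i)\otimes\Delta_iW$.

It remains to bound three $L^2(\Omega)$-norms. A centered Gaussian vector $\xi$ satisfies $\E\|\xi\|^4\le3(\E\|\xi\|^2)^2$. Each of $\xi_i$, $\zeta_i$ and $\Delta_iW$ has second moment at most $\Delta\tr Q$. Moreover, $\E\|X_i\|^2\le m$ and $(\E\|X_n\|^4)^{1/2}\le3m$. The martingale sums $\sum_i\xi_i\otimes SX_{i-1}$ and $\sum_iX_{i-1}\otimes\Delta_iW$ thus have $L^2(\Omega)$-norm at most $m$. Consequently, the $L^2(\Omega)$-norms of $\|G\|_2$, $\|G'\|_2$ and $\sum_i\|\zeta_i\|^2$ are at most $7m$, $3m$ and $2m$. The Cauchy--Schwarz inequality gives the constant $2\cdot7\cdot12=168$.
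\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We work on a two-dimensional invariant subspace, outside which there is no noise. Put $\lambda=1/(4\eps)$, $\mu=n\log n$ and $A^{(k)}=\operatorname{diag}(\lambda,k\mu)$ for $k=1,2$. Let $\psi(x)=(1-e^{-x\Delta})/x$. For $A=\operatorname{diag}(a_1,a_2)$, the innovations of the sampled process have covariance $\Upsilon_{jl}=Q_{jl}\psi(a_j+a_l)$.

Let $Q^{(1)}$ have diagonal entries $1$ and off-diagonal entries $1/2$. Define $Q^{(2)}$ so that both models have the same $\Upsilon$, that is,
\[
Q^{(2)}_{11}=1,\qquad Q^{(2)}_{12}=\frac{\psi(\lambda+\mu)}{2\psi(\lambda+2\mu)}\to1,\qquad Q^{(2)}_{22}=\frac{\psi(2\mu)}{\psi(4\mu)}\to2 .
\]
For large $n$ this is a covariance with trace at most $4$.

Write $X_{t_i}=(x_i,y_i)$ and work under the first model. The transition matrices differ only in their last entries, which are $n^{-1}$ and $n^{-2}$. Since $\Upsilon_{11}\sim\Delta$ and $\Upsilon_{12}\sim\Upsilon_{22}\sim1/(2\mu)$, we have $(\Upsilon^{-1})_{22}\sim2\mu$. Also $\E y_i^2\le1/(2\mu)$. The Kullback--Leibler divergence between the two laws of the data is therefore
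\[
\tfrac12(n^{-1}-n^{-2})^2(\Upsilon^{-1})_{22}\sum_{i<n}\E y_i^2=\mathcal O(1/n),
\]
so their total variation distance tends to zero.

We next locate the principal components. Directly,
\[
\E\hS_{11}\sim2\eps,\qquad\E\hS_{12}\sim1/(2\mu),\qquad\E\hS_{22}\le1/(2\mu).
\]
For $j\ge i$, Isserlis' formula gives
\[
\operatorname{Cov}(x_i^2,x_j^2)\le8\eps^2e^{-2\lambda(j-i)\Delta},\qquad|\operatorname{Cov}(x_iy_i,x_jy_j)|\le2\eps\mu^{-1}n^{-(j-i)} .
\]
Hence $\operatorname{Var}\hS_{11}=\mathcal O(\eps^3)$ and $\operatorname{Var}\hS_{12}=\mathcal O(\mu^{-2}\eps\log n)=o(\mu^{-2})$. As $\mu\eps\to\infty$, the eigenvalues of $\hS$ satisfy $c_1/\eps\to2$ and $c_2/\eps\to0$ in probability.

With probability tending to one, $\hP_\eps=\phi\otimes\phi$ for the leading eigenvector $\phi=(\phi',\phi'')$, and
\[
\phi'\phi''=\frac{\hS_{12}}{c_1-c_2}=\frac{1+o_p(1)}{4\mu\eps}.
\]
The matrix $Q^{(2)}-Q^{(1)}$ has nonnegative diagonal entries, and its off-diagonal entries tend to $1/2$. Thus, with probability tending to one,
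\[
\|\hP_\eps(Q^{(2)}-Q^{(1)})\hP_\eps\|_2\ge\frac1{5\mu\eps}.
\]
On this event, any $\widehat Q$ has projected error at least $1/(10\mu\eps)$ for one of the two covariances. The two error probabilities therefore sum to at least $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The choice $\eps_n=\hr(Q)^{1/3}$ is admissible by Theorem \ref{thm:main}(A). Write $\hP=\hP_{\eps_n}$. By \eqref{eq:proj} and Theorem \ref{thm:main}(B) in case (A), and by Theorem \ref{thm:sa} in case (B),
\[
\sqrt n\,\hP(RV-Q)\hP=\hP Z_n\hP+o_p(1).
\]
As $Z_n$ is self-adjoint, it suffices to show that $\|(I-\hP)Z_n\|_2\to0$. With $\Psi_a=Q(Q+a)^{-1}$ for $a>0$,
\[
\|(I-\hP)Z_n\|_2\le a^{-1}\|(I-\hP)Q\|_\op\|Z_n\|_2+\|(I-\Psi_a)Z_n\|_2 .
\]
For fixed $a$, the first term vanishes by Lemma \ref{lem:exh}. By the stable convergence \eqref{eq:BSV}, the second converges in law to $\|(I-\Psi_a)Z\|_2$. The conditional second moment of this limit is at most
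\[
2\int_0^1\|(I-\Psi_a)\sigma_s\|_2^2\|\sigma_s\|_2^2\dd s\le2\sup_s\|\sigma_s\|_2^2\,\tr\big(a^2Q(Q+a)^{-2}\big),
\]
which tends to zero as $a\downarrow0$.
\end{proof}

\subsection{Proofs of Section \ref{sec:test}}

\begin{proof}[Proof of Theorem \ref{thm:test} and Corollary \ref{cor:family}]
(A) By \eqref{eq:proj}, $T_n\le T_n^*+d_n/\widehat\eps$. Under $H_0$, Theorem \ref{thm:main}(B) with $\theta=2/3$ gives $\Prob(d_n>L\widehat\eps^{\,2})\le\delta$. Outside this event, $\varphi_n=1$ implies $T_n^*>q_n$. This proves (A) and the first claim of the corollary.

(B) By Theorem \ref{thm:clt}, $T_n-T_n^*\to0$ in probability, and $\widehat\eps\to0$. Since $Q_0\ne0$, the distribution function of $\|Z\|_2$ is continuous and strictly increasing on $[0,\infty)$. Hence $q_n$ converges to its $(1-\alpha)$-quantile, and both claims follow.

(C) Let $X$ be the solution under $H_0$. Let $X^n$ and $M^n$ be the solution and the noise for $Q_n$, built from the same $B$. These models lie in a common class $\mathcal M(\kappa)$. By the Powers--St{\o}rmer inequality \cite{PoSt},
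\[
u_n^2:=\|Q_n^{1/2}-Q_0^{1/2}\|_2^2\le\|Q_n-Q_0\|_1\to0 .
\]
Put $e_t=\exp\big(-2\kappa\int_0^t(1+\|X_s\|)^\kappa(1+\|X_s\|_V^2)\dd s\big)$, which is positive almost surely. Formula \eqref{eq:ito}, Assumption \ref{ass:mon}(A) and the Burkholder--Davis--Gundy inequality give
\[
\E\sup_te_t\|X_t-X_t^n\|^2\le Cu_n^2 .
\]
So the operator $\hS$ computed from $X^n$ converges in probability to the operator $\Sigma$ of $X$. By Lemma \ref{lem:exh}, $\Sigma$ is injective, $\hr(Q_0)\to0$, and \eqref{eq:compact} holds with $\eps_n=\widehat\eps$.

Since $\sqrt\Delta\le\hr(Q_0)$, definition \eqref{eq:rho} gives $\hr(Q_n)^2\le\hr(Q_0)^2+\hr(Q_0)\|K\|_1$. Theorem \ref{thm:main}(B) with $\theta=3/4$ therefore yields
\[
d_n/\widehat\eps=\Op\big(\hr(Q_0)^{3/8-1/3}\big)=o_p(1).
\]
The difference $\sqrt n(RV(M^n)-Q_n)-Z_n$ is a sum of independent centered variables and has second moment $\mathcal O(u_n^2)$. Hence $\sqrt n(RV(M^n)-Q_0)\to Z+K$ in law. By tightness and \eqref{eq:compact}, $T_n-T_n^*\to0$ in probability. The law of $\|Z+K\|_2$ has no atoms, which proves (C).

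(D) This is the second claim of the corollary for $\mathcal Q=\{Q_0\}$, so we prove that claim. As $Q$ is injective, so is $\Sigma$, and $\hr(Q_0)\to0$ for every $Q_0\in\mathcal Q$. The map $K\mapsto\hr(K)^2$ is $1$-Lipschitz in trace norm. By compactness,
\[
\bar\eps:=\sup_{Q_0\in\mathcal Q}\hr(Q_0)^{1/3}\to0\quad\text{in probability.}
\]
The projection used for any $Q_0\in\mathcal Q$ dominates $\hP_{\bar\eps}$, and $\hP_{\bar\eps}O=\hP_{\bar\eps}$. By Theorem \ref{thm:lln} and \eqref{eq:compact},
\[
\inf_{Q_0\in\mathcal Q}\frac{T_n}{\sqrt n}\ge\inf_{Q_0\in\mathcal Q}\|\hP_{\bar\eps}(RV(X)-Q_0)\hP_{\bar\eps}\|_2\longrightarrow\inf_{Q_0\in\mathcal Q}\|Q-Q_0\|_2>0
\]
in probability. Under $H_0$ we have $\E(T_n^*)^2\le3(\tr Q_0)^2$. The quantiles $q_n$ are therefore bounded uniformly over $n$ and $\mathcal Q$, and the rejection probability tends to one.
\end{proof}

\end{document}
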